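# Proximal Splitting for Fully Nonsmooth Semialgebraic Convex Optimization: The Oracle Complexity Is Triple Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many proximal calls are needed to solve a linearly constrained convex problem with two nonsmooth blocks. We assume that the blocks belong to a known semialgebraic family with arbitrary real data, and that each call returns exact proximal points and their objective values. We construct a deterministic method that makes the objective residual and the feasibility gap at most $\varepsilon$ in $\mathrm{poly}(S)\log\log\log(R/\varepsilon)$ calls. Here $S$ is the description size of the family, and $R$ is a known bound on the scale of the problem. No constraint qualification, error bound or multiplier bound is needed. A planar family shows that the dependence on $\varepsilon$ is optimal, even for randomized methods. Only calls are counted: the computation between calls is not polynomial time.

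## 1 Introduction

We consider the constrained convex problem
$$
f^\star:=\min_{x=(u,v)\in\mathbb R^p}\{f(x):=g(u)+h(v)\ :\ Au+Bv=c\},\tag{1}
$$
where $g,h$ are proper, closed and convex, and $A$, $B$ and $c\in\mathbb R^n$ are given. The two functions are accessed separately, through their proximal operators.

Tran-Dinh and Cevher [15] solve (1) in $\mathcal O(1/\varepsilon)$ iterations by smoothing it and varying the smoothing parameters. In their experiment with two half-spaces, the speed of their methods hardly depends on the angle between the sets, whereas ADMM stalls at small angles. They call this a "geometric invariant" property. It raises a question: *how fast can proximal splitting be if its guarantee may not depend on the geometry?*

The familiar lower bounds do not answer this question. They use instances whose dimension or number of pieces grows with $1/\varepsilon$. Many functions with tractable proximal operators, such as norms and indicators of polyhedra or semidefinite cones, have a fixed algebraic description. Only their data vary, and the data can make the geometry arbitrarily bad. We determine the optimal dependence on $\varepsilon$ in this setting.

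**Our contributions:**

- (a) (*Algorithm*) If $(g,h)$ belongs to a known semialgebraic family of size $S$, we solve the smoothed problem exactly with a number of calls that is polynomial in $S$ and triple logarithmic in its condition number (Theorem 1). Given a scale bound $R$, this solves (1) to accuracy $\varepsilon$ in $\mathrm{poly}(S)\log\log\log(R/\varepsilon)$ calls.
- (b) (*Optimality*) One fixed family requires $\Omega(\log\log\log(1/\varepsilon))$ calls. If proximal step sizes are restricted to be at most one, another requires $\Omega(\log\log(1/\varepsilon))$ calls (Theorem 2). The freedom to choose the smoothing parameter is therefore essential.
- (c) (*Special case*) The upper bound applies to the two-set distance problem of [15] for semialgebraic sets, using Euclidean projections alone (Corollary 1).

Two points delimit these results.

(i) (*Uniformity*) The polynomial is universal. No angle, multiplier norm, Łojasiewicz constant or bit length enters the bound.

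(ii) (*Cost model*) Answers are exact real numbers, and work between calls is free. Our method uses quantifier elimination and exponentially long lists. It does not replace the inexpensive, dimension-free methods of [15].

**Paper organization:** Section 2 states the assumptions. Section 3 introduces the smoothed problem and our algebraic tools. Section 4 develops an exact line search, and Section 5 turns it into a splitting algorithm. Section 6 gives the lower bounds, and Section 7 discusses related work. Technical proofs are in the appendix.

**Notation:** We write $M:=[A\ \ B]$, $\delta_C$ for the indicator of $C$, and $\mathrm{lll}(\kappa):=\log_2\log_2\log_2(16+\kappa)$. Norms are Euclidean or spectral. Constants in $\mathcal O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 2 Preliminaries: oracle and assumptions

### 2.1 The oracle

In one *call*, a method chooses $y_1,y_2$ and a step size $\tau>0$. It receives
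$$
u=\mathrm{prox}_{\tau g}(y_1),\qquad v=\mathrm{prox}_{\tau h}(y_2),\qquad g(u),\qquad h(v).
$$
We call $x$ an *$\varepsilon$-solution* if $f(x)-f^\star\le\varepsilon$ and $\|Mx-c\|\le\varepsilon$.

### 2.2 Basic assumptions

A semialgebraic set has *size* at most $S$ if it lies in $\mathbb R^k$, $k\le S$, and is a Boolean combination of sign conditions on at most $2^S$ real polynomials of degree at most $2^S$. The coefficients are unrestricted.

**Assumption 1.** We have $(g,h)=(g_\theta,h_\theta)$ for an unknown $\theta\in\Theta$. All members of the family are proper, closed and convex. The sets
$$
\{(\theta,u,t):\theta\in\Theta,\ g_\theta(u)\le t\},\qquad \{(\theta,v,t):\theta\in\Theta,\ h_\theta(v)\le t\}
$$
are known and have size at most $S$, and $n\le S$.

For example, consider all proper closed functions representable by a linear matrix inequality of order $k$ in $k$ variables, with every coefficient unknown. They form a family with $S=\mathrm{poly}(k,n)$.

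**Assumption 2.** For a known $R\ge1$, problem (1) has a solution of norm at most $R$, $\|M\|\le R$, and $f^\star-\inf f\le R$.

Such an $R$ exists whenever (1) is feasible and the domains are bounded, as in [15].

### 2.3 Semialgebraic facts

We use the following standard results [1, 3].

- **(F1)** Suppose a set is defined from sets of size $\mathrm{poly}(S)$ by a formula with $\mathrm{poly}(S)$ variables, $2^{\mathrm{poly}(S)}$ atoms and a bounded number of quantifier blocks. Then it has size $\mathrm{poly}(S)$ and at most $2^{\mathrm{poly}(S)}$ connected components.
- **(F2)** In fixed dimension, $k$ polynomials of degree at most $d$ admit a cylindrical decomposition into $(2kd)^{\mathcal O(1)}$ analytic cells.
- **(F3)** If all fibers of a semialgebraic surjection $X\to Y$ have dimension $k$, then $\dim X=\dim Y+k$.

## 3 Smoothing and listed answers

### 3.1 The smoothed problem

For $\gamma,\beta>0$, we combine the two smoothing terms of [15] and define
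$$
x_{\gamma\beta}:=\arg\min_x\Big\{f(x)+\frac\gamma2\|x\|^2+\frac1{2\beta}\|Mx-c\|^2\Big\},\qquad \kappa:=1+\frac{\|M\|^2}{\gamma\beta}.\tag{2}
$$

**Lemma 1.** Under Assumption 2, let $0<\varepsilon\le1$, $\gamma=\varepsilon/R^2$ and $\beta=\varepsilon^2/(3R)$. Then $x_{\gamma\beta}$ is an $\varepsilon$-solution.

*Proof.* Comparison with a solution of norm at most $R$ gives
$$
f(x_{\gamma\beta})+\|Mx_{\gamma\beta}-c\|^2/(2\beta)\le f^\star+\varepsilon/2.
$$
This bounds the objective residual, and it gives $\|Mx_{\gamma\beta}-c\|^2\le2\beta(R+1/2)\le\varepsilon^2$. $\square$

Put $\nu:=p+n$ and $\xi:=(x,r)\in\mathbb R^\nu$. Problem (2) is equivalent to minimizing $f_0(\xi):=f(x)+\frac\gamma2\|\xi\|^2$ subject to $Mx+\sqrt{\gamma\beta}\,r=c$. Write these equations as $\langle m_j,\xi\rangle=c_j$. Let $f_j$ be $f_0$ plus the indicator of the first $j$ equations.

### 3.2 Questions and listed answers

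A *question of level $j$* is a pair $(y,\eta)$ with $\eta\ge0$. Its answer is the maximizer and the maximum of
$$
\langle y,\xi\rangle-f_j(\xi)-\tfrac\eta2\|\xi\|^2.\tag{3}
$$
A question of level $0$ costs one call. Our goal is to answer the question $(0,0)$ of level $n$.

A *threshold question* also specifies a center $z$ and a target $T$. We subtract $\frac{\eta'}2\|\xi-z\|^2$ from (3), choose $\eta'\ge0$ so that the maximum equals $T$, and ask for the maximizer. If there is not exactly one such $\eta'$, the answer is defined to be $0$.

The algorithm maintains a set $V\subseteq\Theta$ that contains the true parameter. Initially $V=\Theta$.

**Definition 1.** An answer to a question is *listed* if the parameters in $V$ that give this answer form a set of dimension $\dim V$.

When the algorithm obtains an unlisted answer, it replaces $V$ by the subset giving that answer. This lowers $\dim V$, so it happens at most $S$ times.

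Letting a question vary with a real variable $t$ produces a *curve* of listed answers. Only two kinds occur below:

- the *value curve* of a differentiable convex function $\psi$ evaluated by level questions, which consists of the triples $(t,\psi(t),\psi'(t))$ given by listed answers;
- the *threshold curves* of Section 4.3.

**Lemma 2.** There is a known $D$, with $\max\{100,\nu\}\le D\le2^{\mathrm{poly}(S)}$, such that the following hold throughout the algorithm.

(a) Every question has at most $D$ listed answers.

(b) Every curve has a nonzero polynomial $\Pi(t,q)$ of degree at most $D$ that vanishes at each coordinate $q$ of each of its points above $t$.

(c) A value curve has at most $D$ breakpoints. Between them, it is a union of graphs $(t,q(t),q'(t))$ with $q$ analytic and convex.

### 3.3 Separating the scales

Put $K:=D^2$ and $\Gamma:=D^6$. The *ratio* of $I=[t_1,t_2]\subset(0,\infty)$ is $\rho:=t_2/t_1$. We call $I$ *isolated* from a set if $\rho\ge2$ and $(t_1\rho^{-\Gamma},t_2\rho^\Gamma)$ misses that set.

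**Lemma 3.** Let $\Pi(t,q)\ne0$ have degree at most $D$.

(a) There is a nonempty set $\mathcal B$ of $D^{\mathcal O(1)}$ points such that, on each interval of $\mathbb R\setminus\mathcal B$, the real roots of $\Pi$ form disjoint analytic branches. On each branch, $q$ and $q'$ have constant sign, possibly zero, and
$$
|q'(t)|\,\mathrm{dist}(t,\mathcal B)\le D^{\mathcal O(1)}|q(t)|.\tag{4}
$$

(b) There is a set $\mathcal B'\supseteq\mathcal B$ of $D^{\mathcal O(1)}$ points with the following property. If $I$ is isolated from $\mathcal B'$, then on $\hat I:=[t_1\rho^{-K},t_2\rho^K]$ every nonzero branch satisfies
$$
q(t)=Ct^\alpha(1+e(t)),\qquad |e(t)|\le\rho^{-K}.
$$
Here $\alpha$ is a fraction with numerator and denominator bounded by $D$. Two branches with different exponents differ in absolute value by a factor of at least $\rho^K$ throughout $\hat I$.

For a value curve, we add its breakpoints to $\mathcal B$ and $\mathcal B'$. An interval is *isolated for a curve* if it is isolated from the corresponding $\mathcal B'$.

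For a convex function $\psi$, a point is *low* if $\psi\le0$ there, and *high* otherwise. A *bracket* is an interval with one low end and one high end. The next lemma is the source of the third logarithm.

**Lemma 4.** Given a bracket of ratio at most $17\kappa$ and a finite nonempty set $\mathcal B'$, one can find a sub-bracket that has ratio at most $2$ or is isolated from $\mathcal B'$. This takes $\mathcal O(\log(D|\mathcal B'|)+\mathrm{lll}(\kappa))$ evaluations.

*Proof.* Work in the variable $\log_2t$. For each positive point of $\mathcal B'$, with logarithm $b$, take the grid points $b$ and $b\pm(1+1/\Gamma)^i$, $i\ge0$. The bracket contains $\mathcal O(|\mathcal B'|\Gamma\log\log(17\kappa))$ grid points. Apply binary search to them. The resulting interval either has length at most $1$, or lies at distance at least $\Gamma$ times its length from every $b$. $\square$

On an isolated interval, a convex function with listed answers can change sign only if its low side is almost flat.

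**Lemma 5.** Let $I=[t_1,t_2]$ be isolated for the value curve of $\psi$. If $s,t\in I$ have listed answers and $\psi(s)\le0<\psi(t)$, then
$$
|\psi(s)|+t_2|\psi'(s)|\le\rho^{-K/2}\psi(t).
$$

## 4 An exact line search by repeated smoothing

We now answer a question of level $j$ through questions of level $j-1$, unless we meet an unlisted answer first.

### 4.1 Main steps

Fix $(y,\eta)$. Put $\mu:=\gamma+\eta$, $\mu_1:=\gamma\beta/\mu$, and
$$
H_t(\xi):=\langle y,\xi\rangle+t(\langle m_j,\xi\rangle-c_j)-f_{j-1}(\xi)-\tfrac\eta2\|\xi\|^2,\qquad \psi(t):=\max_\xi H_t(\xi).
$$
The function $H_t$ is $\mu$-strongly concave, and $\|m_j\|^2\le\kappa\mu\mu_1$. Hence $\psi'$ is $\kappa\mu_1$-Lipschitz. Maximizing over the free coordinate $r_j$ shows that $\psi$ is $\mu_1$-strongly convex. At the minimizer of $\psi$, the maximizer of $H_t$ satisfies equation $j$ and answers the question.

For a center $z$ and $\sigma\ge\mu$, define
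$$
\psi_{z,\sigma}(t):=\max_\xi\Big\{H_t(\xi)-\frac{\sigma-\mu}2\|\xi-z\|^2\Big\}\le\psi(t).\tag{5}
$$
This function is convex in $t$ and in $\sigma$. One question of level $j-1$ gives its value, its maximizer and both derivatives.

The idea is as follows. A sign change as in Lemma 5 corresponds to a segment in $\mathbb R^\nu$, joining a maximizer on the low side to one on the high side. We move the center to a point near this segment and increase $\sigma$. The sign change survives, and it produces a new segment almost orthogonal to all earlier ones. There is no room for $\nu+1$ such segments, so some answer must be unlisted.

### 4.2 Initialization

**Lemma 6.** With $\mathcal O(\log D)$ questions, one obtains the minimizer of $\psi$, an unlisted answer, or the following situation.

After a substitution $t\mapsto t_0\pm t$ and the subtraction of a constant from $H_t$, the function $\psi$ has a known bracket in $(0,\infty)$ of ratio at most $4\kappa$. Every sub-bracket of ratio at most $2$ yields an unlisted answer after $\mathcal O(\log D)$ further questions.

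We retain the notation $H_t,\psi$ after this change.

### 4.3 Updating the parameters

**Lemma 7.** Suppose that $\psi_{z,\sigma}(t)>T>\psi_{z,17\kappa\sigma}(t)$. With $\mathcal O(\log D+\mathrm{lll}(\kappa))$ questions, one obtains an unlisted answer or the number $\sigma^+$ with $\psi_{z,\sigma^+}(t)=T$.

Given $(z,\sigma)$ and a point $\xi^-$, their *threshold curve* consists of all $(t,a,Z)$ such that:

- $a$ is a listed value of $\psi_{z,\sigma}(t)$;
- $\xi^-+Z$ is a listed answer to the threshold question $\psi_{\xi^-,\sigma^+}(t)=a/2$.

For reference values $\hat a>0$, $\hat Z\ne0$ and a number $P>1$, our update rule is
$$
z':=\xi^-+P^{-2}\hat Z,\qquad \sigma':=\mu+P^{16}\hat a/\|\hat Z\|^2.\tag{6}
$$
We first prepare all updates that listed answers could require. This needs few questions, since binary search depends only logarithmically on the number of possibilities. We then follow the updates that actually occur.

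### 4.4 The line search algorithm

**Algorithm 1** (*Exact line search*). Stop whenever the minimizer of $\psi$ or an unlisted answer is obtained. Brackets always refer to $\psi$. If a bracket has ratio at most $2$, finish by Lemma 6.

**Initialization:** Apply Lemma 6. Set $\mathcal N_0:=\{(z_0,\sigma_0)\}$ with $(z_0,\sigma_0):=(0,\mu)$.

**Preparation:** For $k=0,\dots,\nu$:

1. By Lemma 4, shrink the bracket until it is isolated for the value curves of all $\psi_{z,\sigma}$ with $(z,\sigma)\in\mathcal N_k$. Let $s_k$ be its low end.
2. For each $(z,\sigma)\in\mathcal N_k$ and each listed maximizer $\xi^-$ of (5) at $s_k$, form the threshold curve. Shrink the bracket until it is isolated for all these curves. Let $\rho_k$ be its ratio, $\hat t_k$ its left end, and $P_k:=\rho_k^{2D}$.
3. For each such curve, take all $(\hat a,\hat Z)$ with $\hat a>0$ and $\hat Z\ne0$ whose coordinates are real roots of $\Pi(\hat t_k,\cdot)$. Let $\mathcal N_{k+1}$ consist of the resulting pairs (6), with $P=P_k$.

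**Iteration:** Let $t$ be the high end of the last bracket. For $k=0,\dots,\nu$:

4. Compute $a_k:=\psi_{z_k,\sigma_k}(t)$, and the maximizer $\xi_k^-$ defining $\psi_{z_k,\sigma_k}(s_k)$.
5. By Lemma 7, solve $\psi_{\xi_k^-,\sigma_k^+}(t)=a_k/2$. Let $\xi_k^+$ be the maximizer, and put $Z_k:=\xi_k^+-\xi_k^-$.
6. Follow the branches through the coordinates of $(a_k,Z_k)$ from $t$ to $\hat t_k$. Their values determine $(z_{k+1},\sigma_{k+1})\in\mathcal N_{k+1}$ by (6).

### 4.5 Termination analysis

The following key lemma is proved in Appendix 8.6.

**Lemma 8.** Algorithm 1 is well defined. It returns the minimizer of $\psi$ or an unlisted answer after $\mathcal O(\nu^3\log D+\nu\,\mathrm{lll}(\kappa))$ questions of level $j-1$.

## 5 The splitting algorithm

### 5.1 Main steps

Nesting $n$ line searches would multiply their costs. We avoid this by observing that listed answers are cheap at every level.

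**Lemma 9** (*List search*). For a question of any level, $\mathcal O(n\log D)$ calls either give its answer or prove that the answer is unlisted.

*Proof.* At level $0$, make the call. At level $j\ge1$, consider
$$
d(\lambda):=\max_\xi\Big\{\langle y,\xi\rangle+\sum_{i\le j}\lambda_i(\langle m_i,\xi\rangle-c_i)-f_0(\xi)-\tfrac\eta2\|\xi\|^2\Big\}.
$$
This function is differentiable and strongly convex, and one call gives its gradient. The call at its minimizer gives the answer. Conversely, the answer determines the minimizer, through $(\gamma+\eta)r_i=y_{p+i}+\sqrt{\gamma\beta}\lambda_i$. The listed answers thus give at most $D$ candidate minimizers.

By the centerpoint theorem [12], there is a point $\lambda$ such that every closed half-space containing it contains at least a $1/(j+1)$ fraction of the candidates. Query this point. Stop if $\nabla d(\lambda)=0$. Otherwise, delete all candidates $\lambda'$ with $\langle\nabla d(\lambda),\lambda'-\lambda\rangle\ge0$. The true minimizer is never deleted, and after $\mathcal O(n\log D)$ unsuccessful steps no candidate remains. $\square$

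**Algorithm 2** (*Splitting by dimension reduction*). Set $V:=\Theta$. Whenever an unlisted answer is obtained, restrict $V$ to the parameters giving that answer and restart at Step 1.

1. Apply list search to the question $(0,0)$ of level $n$. If it succeeds, return $x_{\gamma\beta}$. Otherwise, make this the current question.
2. Run Algorithm 1 on the current question, answering its questions by list search.
3. If one of these searches fails, abandon the run. Make the failed question the current one, and go to Step 2.

### 5.2 Complexity analysis

**Theorem 1.** Under Assumption 1, for all $A,B,c$ and $\gamma,\beta>0$, Algorithm 2 computes $x_{\gamma\beta}$ exactly with at most
$$
\mathrm{poly}(S)\,\mathrm{lll}\big(\|M\|^2/(\gamma\beta)\big)
$$
calls. If Assumption 2 also holds and $0<\varepsilon\le1$, it computes an $\varepsilon$-solution of (1) with at most $\mathrm{poly}(S)\,\mathrm{lll}(R/\varepsilon)$ calls.

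*Proof.* The current question always has an unlisted answer. By Lemma 8, a run of Algorithm 1 that is not abandoned therefore causes a restart: it produces either this answer or another unlisted one.

Abandoning a run lowers the level by one, and list search never fails at level $0$. Hence there are at most $n$ runs between restarts. Each restart lowers $\dim V$, and $V$ always contains the true parameter, so there are at most $S$ restarts. The total number of calls is
$$
\mathcal O\big(Sn^2\log D\,(\nu^3\log D+\nu\,\mathrm{lll}(\kappa))\big).
$$
Since $\log D\le\mathrm{poly}(S)$, the first claim follows. The parameters of Lemma 1 give $\kappa\le1+3R^5/\varepsilon^3$, which proves the second. $\square$

### 5.3 Special case: the distance between two sets

**Corollary 1.** Let $C_1,C_2$ be nonempty closed convex sets whose indicators satisfy Assumption 1. Suppose their distance is attained at two points of norm at most a known $R$. Then $\mathrm{poly}(S)\,\mathrm{lll}(R/\varepsilon)$ Euclidean projections give $u\in C_1$ and $v\in C_2$ with
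$$
\|u-v\|\le\mathrm{dist}(C_1,C_2)+\varepsilon.
$$

*Proof.* Apply the first part of Theorem 1 with $Mx=u-v$, $c=0$ and $\gamma\beta=\varepsilon^2/(2R^2)$. Comparison in (2) gives $\|u-v\|^2\le\mathrm{dist}(C_1,C_2)^2+\varepsilon^2$. $\square$

The sets may be disjoint, tangent, or inclined at any angle.

## 6 Lower bounds

**Theorem 2.** There are two fixed families, satisfying Assumptions 1 and 2 with $A=I$, $B=-I$, $c=0$ and $R=2$, with the following property. Consider a possibly randomized method that makes at most $N$ calls and returns an $\varepsilon$-solution with probability at least $1/2$ on every member. For small $\varepsilon$:

(a) On the first family, where $u,v\in\mathbb R^2$, we have $N\ge\frac12\,\mathrm{lll}(1/\varepsilon)-\mathcal O(1)$.

(b) On the second family, where $u,v\in\mathbb R$, we have $N=\Omega(\log\log(1/\varepsilon))$ if all step sizes are at most $1$.

The proof is in Appendix 8.7. Both families have bounded domains and satisfy Slater's condition, so they meet the assumptions of [15]. Since $A=-B=I$, exact ADMM subproblems are also proximal calls.

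## 7 Discussion

Theorems 1 and 2 give the optimal worst-case dependence on accuracy for proximal splitting over semialgebraic families. We compare this with three lines of work.

**(a) Splitting methods.** The rate of [15] is dimension-free. Its order is optimal when the dimension can grow with $1/\varepsilon$ [9, 16]. ADMM converges linearly under error bounds [7], with constants that depend on the instance. For semialgebraic sets, Borwein, Li and Yao [4] prove polynomial rates for cyclic projections.

**(b) Oracle complexity.** Cutting planes applied to the smoothed dual need a number of calls logarithmic in $1/\varepsilon$. This is the best published dependence on $\varepsilon$ that we know to hold uniformly under our assumptions. For general convex functions with a first-order oracle, the logarithm is necessary [10, 11]. Exact oracle algorithms are available under rationality or condition-number assumptions [6, 8]. Renegar [13] obtains $\log\log(1/\varepsilon)$ arithmetic bounds for explicitly given semialgebraic problems. There the data are known, and arithmetic operations are counted.

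**(c) Techniques.** Reducing a rank-one change of a proximal problem to a scalar equation is due to Becker and Fadili [2]. Dimension counting is familiar from parameter identification [14]. Here it must be combined with a search, because a parameter can affect the answers only in an arbitrarily small region. Lemma 3(b) is a quantitative form of the Newton polygon construction. The argument for Lemma 8 is inspired by facial reduction [5].

We have not treated inexact answers or non-semialgebraic losses such as the logarithm. We also do not know whether the computation between calls can be made polynomial, or whether Corollary 1 is sharp for the distance problem itself.

## 8 Appendix: the proofs of technical results

### 8.1 The proof of Lemma 2: Listed answers

By (F1), the relation between parameters, questions and answers has size $\mathrm{poly}(S)$. So does $V$, which is defined by at most $S$ recorded answers. All previously computed numbers enter only as real coefficients.

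A semialgebraic set has dimension at least $k$ exactly when some coordinate projection to $\mathbb R^k$ has nonempty interior. This condition uses a bounded number of quantifier blocks. Hence the listed answers, the curves and their coordinate projections all have size $\mathrm{poly}(S)$.

By (F3), the listed answers to one question form a finite set. Thus (F1) gives (a). The projection of a curve to a $(t,q)$-plane has finite fibers and hence empty interior. It lies in the zero set of the product of its nonzero defining polynomials, which gives (b).

By (F2), a value curve is a union of analytic graphs $(t,q(t),q_1(t))$ away from $2^{\mathrm{poly}(S)}$ breakpoints. Fix one graph and an open subinterval $J$. The set
$$
\{(t,\theta)\in J\times V:\ \psi_\theta(t)=q(t),\ \psi_\theta'(t)=q_1(t)\}
$$
has dimension $\dim V+1$ by (F3). Some $\theta$ therefore satisfies both equations on an interval. On that interval, $q_1=q'$ and $q''\ge0$. Since $J$ was arbitrary, continuity gives (c). $\square$

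### 8.2 The proof of Lemma 3: Algebraic branches

(a) By (F2), removing $D^{\mathcal O(1)}$ points makes the branches analytic and disjoint, with $q$, $q'$ and $qq''-(q')^2$ of constant sign. Write $\Pi=\sum_jp_j(t)q^j$. Add to $\mathcal B$ the point $0$ and the real parts of the complex roots of all nonzero $p_j$.

On the interval of radius $\mathrm{dist}(t,\mathcal B)/(4D)$ about $t$, each $|p_j|$ stays within a factor $2$ of its value at $t$. Along a nonzero branch, the two largest terms of $\sum_jp_jq^j=0$ agree within a factor $D$. So $\log|q|$ stays in a union of at most $(D+1)^2$ intervals of length $\mathcal O(\log D)$. By continuity, it varies by at most $D^{\mathcal O(1)}$. It is also convex or concave, and (4) follows.

(b) Write $\Pi=\sum p_{ij}t^iq^j$, with at most $m:=(D+1)^2$ terms. Put $\Lambda:=\rho^{\Gamma-K}$. Every $t\in\hat I$ differs from every positive point of $\mathcal B'$ by a factor of at least $\Lambda$. We specify $\mathcal B'$ as we proceed, always using $\Pi$ alone.

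Let $\Pi(t,q)=0$ with $q\ne0$. The two largest terms agree in absolute value within a factor $m$. Include in $\mathcal B'$ every $t>0$ at which two terms with the same power of $q$ have equal absolute value. The two largest terms must then have different powers of $q$. Equating them shows that $|q|$ is within a factor $m$ of a monomial $C_0t^\alpha$, with $\alpha$ of the stated form.

Substituting this monomial for $|q|$ changes each term by a factor of at most $m^D$. It produces monomials with exponents $i+j\alpha$, and distinct exponents differ by at least $1/D$. Include all their crossing points in $\mathcal B'$, for every possible leading pair. Each term whose exponent differs from that of the largest term is then smaller than it by a factor of at most $m^{2D}\Lambda^{-1/D}$.

The remaining terms sum to a power of $t$ times $E(w)$, where $w=q/t^\alpha$. Here $E(w)=E_0\prod_l(w-w_l)$ has degree between $1$ and $D$ and is determined by the leading pair. Each term of $E(w)$ is bounded by $|E_0|\prod_l(|w|+|w_l|)$. Hence
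$$
\prod_l\frac{|w-w_l|}{|w|+|w_l|}\le m^{2D+1}\Lambda^{-1/D}.
$$
Some factor is at most $\delta_0:=m^3\Lambda^{-1/D^2}$. Thus $|q|$ is within relative error $4\delta_0$ of one of at most $Dm^2$ monomials $|w_l|t^\alpha$.

Include the crossing points of these monomials in $\mathcal B'$. Two of them with different exponents then differ by a factor of at least $\Lambda^{1/D^2}=\rho^{D^4-1}$. By continuity, $\alpha$ is constant along a branch, and $\log(|q|/t^\alpha)$ varies by at most $10Dm^2\delta_0$. Since $D\ge100$ and $\rho\ge2$, both assertions follow. $\square$

### 8.3 The proof of Lemma 5: The low side is flat

Let $q_-$ and $q_+$ be the convex branches through $s$ and $t$. If $q_-\equiv0$, there is nothing to prove. Otherwise $q_-<0<q_+$ on $\hat I=[\ell_1,\ell_2]$. Let $\alpha_-$ and $\alpha_+$ be their exponents.

The function $|q_-|$ is positive and concave. Therefore
$$
|q_-(\ell_2/2)|\ge\tfrac12|q_-(\ell_1)|,\qquad |q_-(2\ell_1)|\ge(\ell_1/\ell_2)|q_-(\ell_2)|.
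$$
As $\ell_2/\ell_1\ge2^{2K}$, these inequalities exclude $\alpha_-\le-1/D$ and $\alpha_-\ge1+1/D$. So $\alpha_-\in[0,1]$.

We claim that $\alpha_+\notin[0,1]$.

- If $0<\alpha_+<1$, then $2\cdot2^{\alpha_+}-1-3^{\alpha_+}\ge1/(18D)>8\rho^{-K}$. This contradicts convexity at $t_1,2t_1,3t_1$.
- If $\alpha_+\in\{0,1\}$, then on $J:=[t_1/2,2t_2]$ the branch is within $e_0:=2\rho^{1-K}Cs^{\alpha_+}$ of its affine leading monomial. By convexity, its tangent at $t$ has value at least $Cs^{\alpha_+}-(1+4\rho)e_0>0$ at $s$. But this is a tangent of $\psi$, and $\psi(s)\le0$.

The exponents thus differ, and one branch dominates the other by a factor $\rho^K$.

On $J$, each branch varies by a factor of at most $\rho^{4D}$. By convexity, its derivative on $I$ is bounded by $2/t_1$ times its largest absolute value on $J$. Consequently,
$$
|\psi(s)|\le t_2|\psi'(t)|\le2\rho^{4D+1}\psi(t),
$$
so $q_+$ is the dominating branch. We conclude that
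$$
|\psi(s)|+t_2|\psi'(s)|\le(1+2\rho)\rho^{4D-K}\psi(t)\le\rho^{-K/2}\psi(t).\qquad\square
$$

### 8.4 The proof of Lemma 6: Initialization

Apply Lemma 3(a) to the value curve of $\psi$. On one of the resulting intervals, consider a strictly decreasing branch and a strictly increasing branch. They do not cross, so the supremum $l$ of the lower one is at most the infimum of the upper one. Neither branch attains $l$.

There are $D^{\mathcal O(1)}$ such levels. Enlarge $\mathcal B$ by the sets of Lemma 3(a) for all polynomials $\Pi(t,q+l)$.

Use the sign of $\psi'$ to locate the minimizer in an interval of $\mathbb R\setminus\mathcal B$. If this interval is bounded, also test its midpoint. Unless the minimizer has been found, translate and reflect so that the nearer endpoint is $0$ and the minimizer is positive. Let $L$ be half the length of the interval, possibly infinite, and put
$$
t_1:=\frac{|\psi'(0)|}{2\kappa\mu_1},\qquad t_2:=\min\Big\{\frac{2|\psi'(0)|}{\mu_1},L\Big\}.
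$$
Then $\psi'(t_1)<0<\psi'(t_2)$ and $t_2/t_1\le4\kappa$. If both answers are listed, one of the levels $l$ lies strictly between $\psi(t_1)$ and $\psi(t_2)$. Subtracting it gives the bracket.

On this bracket, $\mathrm{dist}(t,\mathcal B)=t$. At the high end $t$ of a sub-bracket of length $\ell$, convexity gives $|\psi'(t)|\ge\psi(t)/\ell$. Starting from ratio at most $2$, $\mathcal O(\log D)$ bisections make this incompatible with (4). The answer at that high end is unlisted. $\square$

### 8.5 The proof of Lemma 7: Threshold questions

Put $\phi(\sigma):=\psi_{z,\sigma}(t)-T$, and write its maximizer as $z+Z_\sigma$. Then $\phi'(\sigma)=-\|Z_\sigma\|^2/2$.

The vector $-\sigma Z_\sigma$ is a subgradient at $z+Z_\sigma$ of the convex function $-H_t-\frac\mu2\|\cdot-z\|^2$. Monotonicity and the Cauchy–Schwarz inequality give
$$
(\sigma\|Z_\sigma\|-\sigma'\|Z_{\sigma'}\|)(\|Z_\sigma\|-\|Z_{\sigma'}\|)\le0.
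$$
Hence $|\phi'|$ varies by a factor of at most $\rho^2$ on an interval of ratio $\rho$.

Assume that all answers are listed, and apply Lemma 4 to $\phi$. On an isolated bracket, convexity and Lemma 5 would make $|\phi'|$ at the high end at least $\rho^{K/2}$ times its value at the low end. This is impossible. We therefore obtain a bracket of ratio at most $2$, on which $|\phi'|$ varies by a factor of at most $4$.

Add its ends to the set $\mathcal B$ of $\phi$. By binary search and one midpoint test, find the point $b\in\mathcal B$ nearest to the root. If $b$ is not the root, their distance $\Delta$ is within a factor $4$ of $|\phi(b)/\phi'(b)|$.

For any fixed $C$, another $\mathcal O(\log D)$ bisections now give a bracket of length at most $\Delta D^{-C}$. Its high end is at distance at least $\Delta/2$ from $\mathcal B$. For large $C$, convexity contradicts (4), as in Appendix 8.4. So the procedure finds the root or an unlisted answer. $\square$

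### 8.6 The proof of Lemma 8: Almost orthogonal segments

We have $|\mathcal N_{k+1}|\le D^{\nu+2}|\mathcal N_k|$. Each of the $2(\nu+1)$ refinements therefore needs $\mathcal O(\nu^2\log D+\mathrm{lll}(\kappa))$ questions. Together with Lemmas 6 and 7, this gives the stated count.

It remains to prove that the steps are well defined and that the algorithm stops. Suppose that it never obtains the minimizer or an unlisted answer. Write $H:=H_t$ for the final high point $t$. We prove by induction that
$$
a_k>0,\qquad \sigma_ka_k\ge\mu a_0.\tag{7}
$$
This holds for $k=0$. In Steps 1–3 we omit the index $k$ and use a prime for $k+1$. Put $b:=P^{-10}a$, and note that $P\ge2^{2D}$.

**Step 1: The low maximizer.** The point $s$ is low for $\psi$, so $H_s\le0$ everywhere. Both $s$ and $t$ lie in the bracket from Step 1 of Algorithm 1, whose ratio is at least $\rho_k$. Lemma 5 gives
$$
|\psi_{z,\sigma}(s)|+|t-s|\,|\psi_{z,\sigma}'(s)|\le b.
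$$
The tangent at $s$, evaluated at $t$, equals $H(\xi^-)-\frac{\sigma-\mu}2\|\xi^--z\|^2$. Using also $H_s(\xi^-)\le0$, we obtain
$$
\tfrac{\sigma-\mu}2\|\xi^--z\|^2\le b,\qquad -b\le H(\xi^-)\le2b.\tag{8}
$$
Let $\xi^0$ be the maximizer defining $a$. Strong concavity gives $\frac\sigma2\|\xi^0-\xi^-\|^2\le a+b$, so
$$
\|\xi^0-\xi^-\|\le2\sqrt{a/\sigma}.\tag{9}
$$

**Step 2: The threshold exists.** Evaluating at $\xi^0$ and using (8) and (9), we get
$$
\psi_{\xi^-,\sigma}(t)\ge a-(\sigma-\mu)\|\xi^0-\xi^-\|\,\|\xi^--z\|\ge a-2\sqrt{2ab}>a/2.
$$

For the other end, Step 1 at $k=0$ and strong convexity of $\psi$ give $\mu_1(t-s_0)^2\le4a_0$. The brackets are nested, so $|t-s|\le|t-s_0|$. At $\xi^-$, the function $H$ has the supergradient $w^-=(\sigma-\mu)(\xi^--z)\pm(t-s)m_j$, where the sign records the reflection in Lemma 6. By (7) and (8),
$$
\|w^-\|^2\le4\sigma b+8\kappa\mu a_0\le4\sigma b+8\kappa\sigma a.
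$$
Therefore
$$
\psi_{\xi^-,17\kappa\sigma}(t)\le2b+\|w^-\|^2/(34\kappa\sigma)<a/2.
$$

Lemma 7 applies and gives $\sigma^+>\sigma$. Strong concavity yields $\frac{\sigma^+}2\|Z\|^2\le a/2+b$, and hence
$$
\sigma\|Z\|^2\le\sigma^+\|Z\|^2\le2a,\qquad a/2\le H(\xi^+)\le3a/2.\tag{10}
$$
In particular $Z\ne0$, and the definition of $\sigma^+$ gives
$$
H(\xi)\le a/2+a\|\xi-\xi^-\|^2/\|Z\|^2\quad\text{for all }\xi.\tag{11}
$$
The vector $w:=(\sigma^+-\mu)Z$ is a supergradient of $H$ at $\xi^+$, and $H(\xi^+)=a/2+\langle w,Z\rangle/2$. Thus $a\le H(\xi^0)\le a/2+\langle w,\xi^0-\xi^-\rangle$. By (9),
$$
\|w\|\ge\sqrt{\sigma a}/4.\tag{12}
$$

**Step 3: The sign change survives.** The point $(t,a,Z)$ lies on one of the prepared threshold curves, so Lemma 3(b) applies to its coordinates. Let $\alpha$ be the exponent of the largest coordinate of $Z$, and put $\chi:=(t/\hat t)^\alpha$.

Coordinates with this exponent scale by $\chi$ between $\hat t$ and $t$, up to relative error $3\rho^{-K}$. All others are smaller than the largest by a factor of at least $\rho^K$ at both points. Since $3\sqrt\nu\,\rho^{D-K}\le P^{-10}$, we have
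$$
Z=\chi\hat Z+E,\qquad \|E\|\le P^{-10}\|\hat Z\|,\qquad \chi,\ a/\hat a\in[1/P,P].
$$
It follows that $\|\hat Z\|\le2P\|Z\|$. Rule (6) then gives
$$
\|z'-\xi^-\|\le2\|Z\|/P,\qquad \sigma'-\mu\ge P^{13}a/(4\|Z\|^2).\tag{13}
$$

Put $\tau:=1/(P^2\chi)\in[P^{-3},P^{-1}]$ and $\bar z:=\xi^-+\tau Z=z'+\tau E$. Concavity, (8) and (10) give $H(\bar z)\ge\tau a/2-b$. The new quadratic penalty at $\bar z$ is at most $P^{-5}a/2$. Hence $a'\ge a/(4P^3)$.

On the other hand, (11) and (13) imply
$$
H(\xi)\le\frac a2+\frac{8a}{P^2}+\frac{2a\|\xi-z'\|^2}{\|Z\|^2}\le a+\frac{\sigma'-\mu}2\|\xi-z'\|^2.
$$
Combining these bounds with (10), we obtain
$$
0<a'\le a,\qquad \sqrt{\sigma'a'}\ge\frac{P^5a}{4\|Z\|}\ge\sqrt{\sigma a}.\tag{14}
$$
This proves (7), so all steps are well defined.

**Step 4: The segments are almost orthogonal.** Apply (8) and (10) at stage $k+1$, and use (13) and (14). This gives
$$
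\max\{\|\xi_{k+1}^--z_{k+1}\|,\ \|Z_{k+1}\|\}\le P_k^{-6}\|Z_k\|.
$$
We also have $\|z_{k+1}-\xi_k^-\|\le\|Z_k\|$ and $\|\bar z_k-z_{k+1}\|\le P_k^{-6}\|Z_k\|$. Summing a geometric series, we find for $i<k$ that
$$
\|\xi_k^+-\bar z_i\|\le5P_i^{-6}\|Z_i\|.\tag{15}
$$

The supergradient inequality at $\xi_k^+$, together with (8), (10) and (14), gives
$$
\langle w_k,\xi_i^\pm-\xi_k^+\rangle\ge H(\xi_i^\pm)-H(\xi_k^+)\ge-2a_i.
$$
Now $\xi_i^--\bar z_i=-\tau_iZ_i$ and $\xi_i^+-\bar z_i=(1-\tau_i)Z_i$. Using both signs and (15), we obtain
$$
\tau_i|\langle w_k,Z_i\rangle|\le2a_i+5P_i^{-6}\|w_k\|\,\|Z_i\|.
$$
By (12) and (14), $\|w_k\|\ge P_i^5a_i/(16\|Z_i\|)$. Since $w_k$ is a positive multiple of $Z_k$,
$$
\frac{|\langle Z_k,Z_i\rangle|}{\|Z_k\|\,\|Z_i\|}\le P_i^3(32P_i^{-5}+5P_i^{-6})<\frac1\nu.
$$
The Gram matrix of the normalized vectors $Z_0,\dots,Z_\nu$ is strictly diagonally dominant. These $\nu+1$ vectors are therefore linearly independent in $\mathbb R^\nu$, a contradiction. $\square$

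### 8.7 The proof of Theorem 2: Lower bounds

Suppose that $m$ instances have disjoint sets of $\varepsilon$-solutions, and that every call has at most four different answers on them. A deterministic method with $N$ calls then solves at most $4^N$ of them. Averaging over random choices shows that success probability $1/2$ requires $4^N\ge m/2$.

**(a)** For $0<\delta<\theta\le1/32$, define on $(0,1]$
$$
F_\theta(z):=\max\{-2\sqrt z,\ \varphi_\theta(z)\},\qquad 
\varphi_\theta(z):=\begin{cases}1/z,&z\le\theta,\\ 2/\theta-z/\theta^2,&z\ge\theta.\end{cases}
$$
This function is convex. It equals $1/z$ for $z\le\theta$ and $-2\sqrt z$ for $z\ge3\theta$. Put
$$
C:=\{(z,y):0<z\le1,\ \delta F_\theta(z)\le y\le1\},\qquad g(z,y):=z+\delta_C(z,y),\qquad h:=\delta_{[0,1]\times\{0\}}.
$$
The solution is $u=v=(2\theta,0)$.

Take $\delta=\varepsilon$ and all $\theta=2^{-5^i}\ge\varepsilon^{1/3}$ with $i\ge1$. This gives $m=\Omega(\log\log(1/\varepsilon))$ instances. An $\varepsilon$-solution has $|y|\le\varepsilon$, so $F_\theta(z)\le1$ and $z\in[\theta,3\theta]$. These windows are disjoint.

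A call to $g$ projects a point chosen by the method onto $C$. Call the projection *exceptional* if it lies on the lower boundary with $z\in[\theta,3\theta]$. Near any other projection, $C$ coincides with one of
$$
\{z\le1,\ y\le1\},\qquad \{z>0,\ \delta/z\le y\le1\},\qquad \{0\le z\le1,\ y\ge-2\delta\sqrt z\}.
$$
The answer is then the projection onto that convex set, which does not depend on $\theta$.

It remains to show that a call is exceptional for at most one instance. Suppose it is exceptional for $\theta_1>\theta_2$. For $i=1,2$, the point being projected equals
$$
(z_i-\delta n_i\ell_i,\ \delta F_i-n_i),
$$
where
$$
n_i\ge0,\qquad z_i\in[\theta_i,3\theta_i],\qquad F_i\in[-2,1/\theta_i],\qquad \ell_i\in[(3\theta_i)^{-1/2},\theta_i^{-2}].
$$
Since $\theta_2\le\theta_1^5$, we have $\ell_2\ge\ell_1$. Comparing coordinates gives
$$
\theta_1/2\le z_1-z_2\le\delta\ell_1(n_1-n_2)=\delta^2\ell_1(F_1-F_2)\le2\delta^2\theta_1^{-3}.
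$$
This is impossible for $\theta_1\ge\varepsilon^{1/3}$ and $\varepsilon<1/8$. So each call has at most four answers, which proves (a).

**(b)** For $0<8\delta\le\theta\le1/16$, let $h:=\delta_{[0,1]}$ and
$$
g(u):=\delta\max\Big\{-\delta u,\ \max_{\theta\le t\le1}(tu-t^2/2)\Big\}+\delta_{[0,1]}(u).
$$
The minimizer $\theta^2/(2(\theta+\delta))$ lies in $[\theta/4,\theta/2]$.

Take $\delta=\varepsilon^{1/4}$ and all $\theta=16^{-i}\ge8\delta$ with $i\ge1$. This gives $m=\Omega(\log(1/\varepsilon))$ instances. Their $\varepsilon$-solutions have $u$ in the disjoint intervals $[\theta/8,\theta/2]$.

Outside $[\theta/4,\theta]$, the function $g$ agrees locally with one of two convex functions that do not depend on $\theta$. If the step size is at most $1$ and the proximal point lies in $[\theta/4,\theta]$, then the query lies in $[\theta/8,9\theta/8]$. These intervals are also disjoint. Each call thus has at most three answers, which proves (b). $\square$
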